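# Attainable Values in Time-Varying Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When a zero-sum game changes over time, the players' total payoff is usually compared with either the value of the summed game (NE-regret) or the sum of the per-round values (dynamic NE-regret). On arbitrary sequences, no-regret players can reach neither. We show that they can reach the benchmarks in between. Cut the horizon into segments $I$ and add up the values of the games summed over each segment. For every segmentation, when the payoff matrices are observed, the optimal error compatible with $O(\sqrt T)$ individual regret is $\tilde\Theta\big(\sum_I|I|^{1/2}+(\sum_I|I|^2)^{1/2}\big)$. We then let the segmentation be chosen in hindsight. This gives a measure that is zero under per-round equilibrium play and requires no stationarity. Players with only gradient feedback and shared random coins attain $\tilde O(T^{3/4})$ under this measure, together with $O(\sqrt T)$ individual regret. The exponent $3/4$ is optimal, even for games of constant size.

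## 1 Introduction

Two no-regret learners who repeat a fixed zero-sum game earn its value on average. When the game changes from round to round, it is unclear which value they should earn.

Cardoso et al. (2019) proposed the value of the cumulative payoff matrix, and called the distance to it *NE-regret*. They proved that it cannot be sublinear together with both individual regrets. Zhang et al. (2022) observed that it can also be linear for players who use an exact equilibrium in every round. They proposed *dynamic NE-regret*, whose benchmark is the sum of the per-round values. Their algorithm makes this measure sublinear when the games or their equilibria vary little, but in the worst case it is linear for every algorithm.

The first benchmark treats the horizon as one segment, and the second treats it as $T$ segments. We ask: *which segmentations have a value that no-regret players can reach on every sequence of games?*

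The answer is all those with $o(T)$ segments, each of length $o(T)$. The optimal error for a segmentation $\Pi$ is governed by
$$\Gamma(\Pi)=\sum_{I\in\Pi}|I|^{1/2}+\Big(\sum_{I\in\Pi}|I|^2\Big)^{1/2}.$$
For segments of length $B$ this equals $T/\sqrt B+\sqrt{TB}$. It is linear at the two choices studied before, $B=1$ and $B=T$, and has order $T^{3/4}$ at $B=\sqrt T$.

We also study the distance to the nearest segmentation value. Unlike either earlier measure, it vanishes for perfect players and is also always attainable by no-regret players. Table 1 summarizes the results.

**Table 1.** Worst-case error in the total payoff, subject to $O(\sqrt T)$ individual regret.

| Benchmark | Feedback | Optimal error | Source |
|---|---|---|---|
| One segment | matrix | $\Theta(T)$ | Cardoso et al. (2019) |
| $T$ segments | matrix | $\Theta(T)$ | noted by Zhang et al. (2022) |
| Any given $\Pi$ | matrix | $\tilde\Theta(\Gamma(\Pi))$ | Theorems 1 and 2 |
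| Best $\Pi$ in hindsight | matrix, or gradient with shared coins | $\tilde\Theta(T^{3/4})$ | Theorems 4 and 5 |

**Techniques.** In each segment one player *leads* by staying almost still, while the other *follows* by learning quickly. The payoff then errs in the follower's favor, so the players can correct an accumulated error by exchanging roles.

The difficulty is to lead without extra regret. Hedge with its usual step size can travel a constant distance in each segment of length $\sqrt T$, and freezing it within segments costs regret $T^{3/4}$. Our leader earns negative regret whenever it moves, and spends that credit on lowering its step size.

The lower bounds make one player's comparator the endpoint of a bounded martingale. This keeps the payoff near or above zero, while the segment values are negative.

**Related Work.** Anagnostides et al. (2023) sharpen the variation measures of Zhang et al. (2022), and Liu et al. (2026) introduce a forgetting factor. Both works concern tracking the current equilibrium. Vyas and Bullins (2026) extend the impossibility result of Cardoso et al. to strongly convex-concave games. A related impossibility result for constrained learning is due to Mannor et al. (2009).

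The closest technique is that of Mannor et al. (2014). They restart a regret minimizer in blocks, against a direction frozen within each block, and obtain a $T^{-1/4}$ approachability rate. Marinov et al. (2026) study the related opportunistic problem, and Liakopoulos et al. (2019) use windows to relax long-term constraints. Our leader–follower pairing builds on the block idea of Mannor et al. Here we must also control the payoff from both sides and keep optimal regret for both players. Moreover, our $T^{3/4}$ lower bound must hold for all segmentations at once. Other borrowed ingredients are credited in Section 4.

**Organization.** Sections 2 and 3 give the model and the measures. Section 4 presents the algorithm, Section 5 its guarantees, and Section 6 open questions. The appendices contain the proofs.

## 2 Problem Setup and Notations

The horizon $T\ge2$ is known, and the players have $m,n\ge2$ actions. In round $t$ the environment picks $A_t\in[-1,1]^{m\times n}$, possibly depending on all earlier rounds. Without seeing it, the players pick $x_t\in\Delta_m$ and $y_t\in\Delta_n$. The $x$-player pays $\pi_t=x_t^\top A_ty_t$ to the $y$-player.

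Under *gradient feedback* (Zhang et al., 2022), the $x$-player then sees only $A_ty_t$ and the $y$-player only $A_t^\top x_t$. Both can therefore compute $\pi_t$. Under *matrix feedback* (Cardoso et al., 2019), they also see $A_t$. *Shared coins* are fresh random bits in each round, seen by both players and independent of $A_t$ and the past.

**Notations.** Let $d=\max\{m,n\}$ and $\mathrm{val}(A)=\min_x\max_yx^\top Ay$. The function $\mathrm{val}$ is $1$-Lipschitz in the entrywise maximum norm. An interval used as a subscript denotes a sum, as in $A_I=\sum_{t\in I}A_t$ and $\pi_I=\sum_{t\in I}\pi_t$, unless it is defined otherwise. We write $\mathrm{sm}(z)_j=e^{z_j}/\sum_ie^{z_i}$ and $a_+=\max\{a,0\}$. The notation $\tilde O$ hides factors polynomial in $m$, $n$ and $\log T$.

## 3 Which Value Should the Players Earn?

### 3.1 Performance Measures

**① Individual Regret.** As usual,
$$\mathrm{Reg}^x=\pi_{[T]}-\min_x\sum_tx^\top A_ty_t,\qquad \mathrm{Reg}^y=\max_y\sum_tx_t^\top A_ty-\pi_{[T]}.$$

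**② NE-Regret for a Segmentation.** A *segmentation* $\Pi=(I_1,\dots,I_K)$ is a partition of $[T]$ into consecutive intervals. Define
$$\mathrm{Val}(\Pi)=\sum_{I\in\Pi}\mathrm{val}(A_I),\qquad \text{NE-Reg}(\Pi)=\big|\pi_{[T]}-\mathrm{Val}(\Pi)\big|.$$
The case $K=1$ is NE-regret, and $K=T$ is dynamic NE-regret.

**③ Segmented NE-Regret.** Choosing the segmentation in hindsight gives
$$\text{Seg-Reg}=\min_\Pi\ \text{NE-Reg}(\Pi).$$
This is at most both earlier measures. In particular, it is zero for players who use an equilibrium of $A_t$ in every round.

*Remark (small regret is not enough).* Identify $\Delta_2$ with $[-1,1]$. Let the payoff be $s_t(x-y)/2$, where $s_t=1$ in the first half of the horizon and $s_t=-1$ in the second. Every segmentation has value $0$. If the $y$-player runs Hedge, then $|\sum_ts_ty_t|\le1$. If the $x$-player runs Fixed Share, then $\sum_ts_tx_t=-T+o(T)$. Both have sublinear regret, yet $\text{Seg-Reg}=T/2-o(T)$.

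### 3.2 Complexity of a Segmentation

Write $\Gamma=\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\sum_{I\in\Pi}|I|^{1/2},\qquad \Gamma_2=\Big(\sum_{I\in\Pi}|I|^2\Big)^{1/2}.$$
We have $K\le\Gamma_1\le\sqrt{KT}$ and $\max_I|I|\le\Gamma_2\le\sqrt{T\max_I|I|}$. Thus $\Gamma=o(T)$ exactly when $K=o(T)$ and $\max_I|I|=o(T)$. Also $\Gamma_1\ge\sqrt T$. Hölder's inequality gives $T\le(\Gamma_1\Gamma_2)^{2/3}$, so $\Gamma\ge2T^{3/4}$ for every $\Pi$.

## 4 Proposed Algorithm

The algorithm takes a segmentation $\Pi$ as input. Each player keeps a leader routine and a follower routine. One of them is active in each segment, and the other is paused. We describe the $y$-player, whose gain vectors are $r_t=A_t^\top x_t$. The $x$-player uses $r_t=-A_ty_t$, with $m$ in place of $n$.

### 4.1 Leader

Set $S=(1+\ln d)\ln(1+\sqrt T)$, and give segment $I$ the tolerance $\theta_I=\sqrt S\,|I|/\Gamma_2$.

> **Algorithm 1 (Leader).** Initialize $H=h=0\in\mathbb R^n$ and $\beta=\beta_0=\sqrt{T/\ln n}$. In each active round of a segment $I$:
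>
> 1. Compute the *anchor* $q=\mathrm{sm}(H/\beta)$, the candidate $y=\mathrm{sm}((H+2h)/\beta)$, and $D=\min\{1,-\ln\sum_j\sqrt{q_jy_j}\}$.
> 2. If $D\ge\theta_I^2$, then *settle*: set $H\leftarrow H+h$, $h\leftarrow0$, and $\beta\leftarrow\beta(1+D/\ln n)$.
> 3. Output $\mathrm{sm}((H+2h)/\beta)$, receive $r_t$, and set $h\leftarrow h+r_t$.

Recent gains count twice until the strategy strays from the anchor. The strategy is then pulled halfway back, as in Lookahead (M. R. Zhang et al., 2019). This produces a negative regret term $-\beta D$, a many-round analogue of the negative term in the RVU property (Syrgkanis et al., 2015). That term pays for raising the temperature $\beta$. The temperature accounting follows AdaHedge (de Rooij et al., 2014). The idea of slowing down when ahead also appears in Soleymani et al. (2025).

### 4.2 Follower

The follower runs two copies of Hedge. The first, with output $a_t$, has step size $\sqrt{2\ln n/T}$ and is never restarted. The second, with output $b_t$, is restarted in each segment $I$ with step size $\sqrt{2\ln n/|I|}$.

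The follower outputs $wa_t+(1-w)b_t$. The weight starts at $w=1/2$. After each round it is replaced by the projection of $w+\langle r_t,a_t-b_t\rangle/(2\sqrt T)$ onto $[0,1]$.

### 4.3 Assigning the Roles

The players track one of two balances. With $J_k=I_1\cup\dots\cup I_k$ and $\Delta_0=0$, these are
$$\text{local: }\ \Delta_k=\sum_{i\le k}\big(\pi_{I_i}-\mathrm{val}(A_{I_i})\big),\qquad\quad \text{global: }\ \Delta_k=\pi_{J_k}-\mathrm{val}(A_{J_k}).$$
Let $\hat\Delta_k$ be the same expression with each $A_t$ replaced by an estimate $\hat A_t$.

> **Algorithm 2.** Input: $\Pi$, a choice of balance, and, under gradient feedback, an exploration rate $\gamma\in(0,1]$.
>
> - In segment $I_k$, the $y$-player leads and the $x$-player follows if $\hat\Delta_{k-1}\ge0$. Otherwise the roles are reversed.
> - Under matrix feedback, play the outputs of the active routines and set $\hat A_t=A_t$.
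> - Under gradient feedback, the shared coins declare each round an *exploration round* with probability $\gamma$. In such a round they also select a uniform pair $(i,j)$. The players play $(e_i,e_j)$, set $\hat A_t=(mn/\gamma)\,\pi_t\,e_ie_j^\top$, and give the zero vector to their active routines. In other rounds they play the outputs of the active routines and set $\hat A_t=0$.

Each player can compute $\hat\Delta_k$ alone, by solving one linear program per segment. The role assignment is Blackwell's (1956) sign rule. It can also be read as the "win or learn fast" principle of Bowling and Veloso (2002), since the player who is behind follows.

## 5 Theoretical Guarantees and Analysis

### 5.1 Performance Guarantees

Define
$$\mathcal E=\sqrt{2\ln d}\,\Gamma_1+7\sqrt S\,\Gamma_2+2\sqrt T=O\big(\Gamma\sqrt{\log d\,\log T}\big).$$

**Theorem 1 (Given segmentation).** *Run Algorithm 2 on any $\Pi$ with the local balance.*

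*(a) Under matrix feedback, a player who uses the algorithm has regret at most $6\sqrt{T\ln d}$ against any opponent. If both use it, then*
$$\text{NE-Reg}(\Pi)\le\mathcal E+2\Gamma_2.$$

*(b) Under gradient feedback, the same bounds hold in expectation after adding $2\gamma T$ to the first and $2\gamma T+mn\Gamma_1/\sqrt\gamma$ to the second.*

Our lower bounds allow a single randomized controller, with matrix feedback, to choose both strategies. We call this a *joint algorithm*.

**Theorem 2 (Lower bound for every segmentation).** *For every $\Pi$ and every joint algorithm, some fixed sequence of $2\times2$ games gives*
$$\mathbb E\big[\text{NE-Reg}(\Pi)+\mathrm{Reg}^y_+\big]\ge\Gamma(\Pi)/25.$$

Duplicating rows and columns extends this to larger games. The cases $K=1$ and $K=T$ recover the two known impossibility results.

**Corollary 3.** *Fix $m$ and $n$. Under matrix feedback, the minimax value of $\mathbb E[\text{NE-Reg}(\Pi)+\mathrm{Reg}^x_++\mathrm{Reg}^y_+]$ is $\Theta(\Gamma(\Pi))$, uniformly in $T$ and $\Pi$. Under either feedback model, with shared coins, it is $o(T)$ if and only if $K=o(T)$ and $\max_I|I|=o(T)$.*

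For segmented NE-regret, the players need to estimate only the cumulative matrix, and gradient feedback suffices for the optimal rate.

**Theorem 4 (Segmented NE-regret).** *Run Algorithm 2 under gradient feedback with the global balance, $\gamma=T^{-1/2}$, and segments of length $\lceil\sqrt T\rceil$ (the last may be shorter). A player who uses it has expected regret at most $6\sqrt{T\ln d}+2\sqrt T$ against any opponent. If both use it, then*
$$\mathbb E[\text{Seg-Reg}]=O\Big(\big(mn+\sqrt{\log d\,\log T}\big)\,T^{3/4}\Big).$$
*Under matrix feedback the bounds hold deterministically and without the term $mn$.*

Theorem 2 does not show that this rate is optimal, because the minimum over $2^{T-1}$ segmentations is taken after play ends. A different construction does.

**Theorem 5 (Hindsight does not improve the exponent).** *There is a constant $c>0$ such that, for all sufficiently large $T$ and every joint algorithm, some fixed sequence of $14\times2$ games gives*
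$$\mathbb E\big[\text{Seg-Reg}+\mathrm{Reg}^y_+\big]\ge c\,T^{3/4}/(\ln T)^{17}.$$

Theorem 4 also yields new bounds for the two original measures. Let $U_T=\max_\Pi\mathrm{Val}(\Pi)-\min_\Pi\mathrm{Val}(\Pi)$. The triangle inequality gives the following.

**Corollary 6.** *In Theorem 4, the expected NE-regret and the expected dynamic NE-regret are both at most $\mathbb E[U_T]+\tilde O(T^{3/4})$.*

For example, let $A_t=Q_1C_tQ_2+c_t\mathbf 1\mathbf 1^\top$. Here the $C_t$ are arbitrary skew-symmetric matrices, and $Q_1,Q_2$ are unknown positive diagonal matrices. Then $\mathrm{val}(A_I)=\sum_{t\in I}c_t$, so $U_T=0$. The three non-stationarity measures $P_T,V_T,W_T$ of Zhang et al. (2022) can all be $\Theta(T)$ on such sequences, in which case their dynamic NE-regret bound is linear.

Finally, the algorithm randomizes under gradient feedback, and it lets errors cancel between segments. Neither feature can be removed.

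**Proposition 7.** *Both statements hold for $2\times2$ games.*

*(a) For every $\Pi$, deterministic players with gradient feedback suffer $\text{NE-Reg}(\Pi)\ge T/16$ on some sequence, even if they pool their observations.*

*(b) If all segments have length at least $3$, then for every joint algorithm some sequence gives*
$$\mathbb E\Big[\mathrm{Reg}^y+3\sum_{I\in\Pi}|\pi_I-\mathrm{val}(A_I)|\Big]\ge T/15.$$

### 5.2 Key Ideas for Analysis

The first lemma says that the leader has optimal regret while being nearly constant on a typical segment. We state it for the $y$-player.

**Lemma 8 (Leader).** *On any sequence of at most $T$ gain vectors in $[-1,1]^n$, Algorithm 1 has regret at most $2\sqrt{T\ln n}$. Let $y_t$ be its outputs, and let $q_I$ be its anchor when segment $I$ begins. Then*
$$\sum_{I\text{ active}}\ \sum_{t\in I}\|y_t-q_I\|_1\le7\sqrt S\,\Gamma_2.$$

Against a nearly constant opponent, the follower secures the value of the segment. Let $X$ be the total number of exploration rounds, with $X=0$ under matrix feedback.

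**Lemma 9 (One-sided control).** *A player who uses Algorithm 2 has regret at most $6\sqrt{T\ln d}+2X$. If both use it, then over any run of consecutive segments led by the $y$-player,*
$$\sum_I\big(\pi_I-\mathrm{val}(A_I)\big)\le\mathcal E+2X.$$
*Over any run led by the $x$-player, this sum is at least $-\mathcal E-2X$.*

Theorem 1 follows by looking at the last time the balance was near zero. For Theorem 4, suppose the payoff ends above the one-segment value. Merging all segments up to that last time gives a segmentation whose value is not much below the payoff. Merging the remaining segments one at a time then moves the value past the payoff in small steps.

## 6 Discussions and Future Directions

No-regret players can earn a well-defined value on every sequence of zero-sum games, provided it is measured at an intermediate time scale. The best scale is $\sqrt T$, and choosing the segments in hindsight improves the worst-case error by at most logarithmic factors.

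Three questions remain open. First, for a given segmentation under gradient feedback, we determine when sublinear error is possible but not the optimal rate. Second, we do not know whether private coins can replace shared ones. Third, our analysis does not recover the fast rates of Zhang et al. (2022) on nearly stationary sequences, and it would be useful to have one algorithm with both guarantees.

## A Proofs for Section 5

### A.1 Proof of Theorem 1 (Given Segmentation)

The regret bounds follow from Lemma 9 and $\mathbb EX=\gamma T$.

For either balance, $|\Delta_k-\Delta_{k-1}|\le2|I_k|$. Let $\zeta=\max_k|\hat\Delta_k-\Delta_k|$, and suppose that $\Delta_K>\zeta$. Let $j-1$ be the last index with $\Delta_{j-1}\le\zeta$, which exists because $\Delta_0=0$. Then $\hat\Delta_i>0$ for all $i\ge j$, so the $y$-player leads $I_{j+1},\dots,I_K$. By Lemma 9,
$$\Delta_j+\sum_{i>j}\big(\pi_{I_i}-\mathrm{val}(A_{I_i})\big)\le\zeta+2|I_j|+\mathcal E+2X.\tag{1}$$

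For the local balance, the left side of (1) is $\Delta_K$. The case $\Delta_K<-\zeta$ is symmetric. In all cases, therefore,
$$\text{NE-Reg}(\Pi)=|\Delta_K|\le\zeta+2\Gamma_2+\mathcal E+2X.$$
Under matrix feedback $\zeta=X=0$, which proves (a).

Under gradient feedback, the matrices $\hat A_t-A_t$ are martingale differences, and
$$\mathbb E\|\hat A_t-A_t\|_F^2\le\mathbb E\|\hat A_t\|_F^2\le(mn)^2/\gamma.\tag{2}$$
Hence $\mathbb E\zeta\le\sum_I\mathbb E\|\hat A_I-A_I\|_F\le mn\Gamma_1/\sqrt\gamma$, which proves (b). ∎

### A.2 Proof of Theorem 2 (Lower Bound for Every Segmentation)

Identify each strategy set with $[-1,1]$. A $2\times2$ game is then a biaffine function $u(x,y)$ bounded by $1$ in absolute value. Let $\mu$ be the largest value of $\mathbb E[\text{NE-Reg}(\Pi)+\mathrm{Reg}^y_+]$ over the finitely many sequences produced by the two random constructions below.

**The term $\Gamma_1$.** Let $u_t(x,y)=\varepsilon_tx$, with independent uniform signs $\varepsilon_t$. Then $\mathbb E\pi_{[T]}=0$ and $\mathrm{val}(A_I)=-|\varepsilon_I|$. Since $\mathbb E\varepsilon_I^2=|I|$ and $\mathbb E\varepsilon_I^4\le3|I|^2$, Hölder's inequality gives $\mathbb E|\varepsilon_I|\ge\sqrt{|I|/3}$. Thus $\mu\ge\Gamma_1/\sqrt3$.

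**The term $\Gamma_2$.** Let $\ell_k=\lfloor|I_k|/2\rfloor$ and $\lambda=(\sum_k\ell_k^2)^{1/2}$. We show that $\mu\ge3\lambda/32$, and may assume $\lambda>0$.

Take independent uniform signs $\xi_k$ and set $Y_0=0$. Let $Y_k=Y_{k-1}+\xi_k\ell_k/(4\lambda)$ if $|Y_{k-1}|\le1/2$, and $Y_k=Y_{k-1}$ otherwise. This is a martingale with values in $[-3/4,3/4]$. By Kolmogorov's inequality, it stays in $[-1/2,1/2]$ with probability at least $3/4$.

In segment $I_k$, use the game $x(y-Y_{k-1})/2$ for $\ell_k$ rounds, then $-x(y-Y_k)/2$ for $\ell_k$ rounds, and the zero game in any remaining round. These games sum to $\ell_kx(Y_k-Y_{k-1})/2$. Therefore
$$\mathbb E\,\mathrm{Val}(\Pi)=-\tfrac12\sum_k\ell_k\,\mathbb E|Y_k-Y_{k-1}|\le-\tfrac{3}{32}\lambda.$$

In a round whose game uses $Y_i$, the strategy $x_t$ depends only on $\xi_1,\dots,\xi_i$ and the algorithm's coins. The martingale property gives $\mathbb E\,u_t(x_t,Y_K)=0$. Since $Y_K$ is a valid comparator for the $y$-player, $\mathbb E\pi_{[T]}\ge-\mathbb E\,\mathrm{Reg}^y$. Hence $\mu\ge3\lambda/32$.

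Finally, $\Gamma_2\le2\lambda+\sqrt K\le2\lambda+\Gamma_1$. So $\Gamma\le(2\sqrt3+64/3)\mu\le25\mu$. ∎

### A.3 Proof of Corollary 3

The lower bounds follow from Theorem 2 and Section 3.2.

For the upper bounds, replace Algorithm 1 by Hedge updated once per active segment, with step size $\sqrt{2\ln d}/\Gamma_2$. This leader is constant on each segment. Its gains on segment $I$ lie in $[-|I|,|I|]$, so its regret is at most $\sqrt{2\ln d}\,\Gamma_2$.

The proofs of Lemma 9 and Theorem 1 now apply with this regret bound for the leader, and with $7\sqrt S\,\Gamma_2$ removed from $\mathcal E$. Under matrix feedback, all three quantities are $O(\Gamma\sqrt{\log d})$. Under gradient feedback, the choice $\gamma=(\Gamma_1/T)^{2/3}$ adds $O(mn\,T^{1/3}\Gamma_1^{2/3})$, which is $o(T)$ when $\Gamma=o(T)$. ∎

### A.4 Proof of Theorem 4 (Segmented NE-Regret)

The regret bound follows from Lemma 9. Let $B=\lceil\sqrt T\rceil$, so that $\Gamma\le2B^{3/2}$.

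For $1\le j\le K$, let $\Pi_j=(J_j,I_{j+1},\dots,I_K)$ and $v_j=\pi_{[T]}-\mathrm{Val}(\Pi_j)$. For the global balance, $v_j$ is the left side of (1), and $v_K=\Delta_K$. Moreover,
$$|v_j-v_{j-1}|=\big|\mathrm{val}(A_{J_{j-1}})+\mathrm{val}(A_{I_j})-\mathrm{val}(A_{J_j})\big|\le2B.$$

We claim that
$$\text{Seg-Reg}\le\min_j|v_j|\le\zeta+2B+\mathcal E+2X.\tag{3}$$
This is clear if $|v_K|\le\zeta$. If $v_K>\zeta$, then (1) gives an index $j$ for which $v_j$ is at most the right side of (3). If $v_j\ge0$, the claim follows. Otherwise the sequence $v_j,\dots,v_K$ changes sign, so one of its terms lies in $[0,2B]$. The case $v_K<-\zeta$ is symmetric.

By (2) and Doob's $L^2$ inequality,
$$\mathbb E\zeta\le\mathbb E\max_k\|\hat A_{J_k}-A_{J_k}\|_F\le2mn\sqrt{T/\gamma}=2mn\,T^{3/4}.$$
Also $\mathbb EX=\sqrt T$. Taking expectations in (3) gives the stated bound. Under matrix feedback, $\zeta=X=0$. ∎

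### A.5 Proof of Theorem 5 (Hindsight Lower Bound)

We may assume $T=B^2$ for an integer $B$. Indeed, appending zero games changes neither the regret, nor the payoff, nor the set of segmentation values. Let $L=\ln T$. Below, $c$ and $C$ are positive absolute constants that may change from line to line.

**Construction.** Divide time into $B$ epochs of length $B$, and let $k(t)$ be the epoch of round $t$. Take independent standard Gaussians $\xi_k\in\mathbb R$, $M_k\in\mathbb R^6$ and $\varepsilon_t\in\mathbb R^6$. Put $\rho=1/(8\sqrt B)$ and $Y_k=\rho\sum_{i\le k}\xi_i$. Define
$$Z_t(y)=M_{k(t)}\,(y-Y_{k(t)})+\varepsilon_t,\qquad F_t(y)=\big(y-Y_{k(t)},\ Z_t(y)\big)\in\mathbb R^7.$$
The $x$-player chooses a point of the unit $\ell_1$-ball in $\mathbb R^7$, which has $14$ vertices. The $y$-player chooses $y\in[-1,1]$. The game is
$$u_t(x,y)=\langle x,F_t(y)\rangle/(3L).$$

The environment uses a truncated version, in which each Gaussian coordinate is clipped to $[-L,L]$ and $Y$ is frozen once $|Y|>1/2$. For large $T$, this keeps $Y$ and all payoffs in $[-1,1]$. The process $Y$ remains a martingale and $\varepsilon_t$ remains centered. As in A.2, $\mathbb E\,u_t(x_t,Y_B)=0$, so
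$$\mathbb E\pi_{[T]}\ge-\mathbb E\,\mathrm{Reg}^y.\tag{4}$$
On the other hand, every interval $I$ satisfies
$$\mathrm{val}(A_I)=-\frac1{3L}\min_{|y|\le1}\|F_I(y)\|_\infty\le0.\tag{5}$$
We show that, with probability at least $1/2$, all segmentations have very negative value. From now on we work with the untruncated variables. The event $G$ in Step 2 ensures that truncation has no effect.

**Step 1: one interval.** Let $n_k$ be the number of rounds of $I$ in epoch $k$. Write $M_I=\sum_kn_kM_k$, and set
$$\sigma(I)^2=|I|+\min_{y\in\mathbb R}\sum_kn_k^2(y-Y_k)^2.$$
Let $y_0$ attain this minimum, so that $\sum_kn_k^2(y_0-Y_k)=0$. Condition on $Y$. Then $Z_I(y_0)$ has independent $N(0,\sigma(I)^2)$ coordinates. It is uncorrelated with $M_I$, and hence independent of it.

Since $Z_I(y)=Z_I(y_0)+(y-y_0)M_I$, the quantity $\min_{y\in\mathbb R}\|Z_I(y)\|_2$ is the distance from $Z_I(y_0)$ to an independent line through the origin. It is distributed as $\sigma(I)$ times the norm of a standard Gaussian in $\mathbb R^5$. Thus, for every $z>0$,
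$$\Pr\Big[\min_{y\in\mathbb R}\|Z_I(y)\|_2\le z\,\sigma(I)\Big]\le z^5.\tag{6}$$

**Step 2: a typical event.** Let $s(\ell)=\sqrt\ell+\ell/\sqrt B$. Let $G$ be the event that all of the following hold.

1. We have $\max_k|Y_k|\le1/2$.
2. All Gaussian coordinates lie in $[-L,L]$, and $|Y_k-Y_i|\le\rho L\sqrt{|k-i|}$ for all $i,k$.
3. For every interval $J$ with first round $t_0$, each coordinate of $M_J$ and of $Z_J(Y_{k(t_0)})$ is, in absolute value, at most $L$ times its standard deviation given $Y$.
4. For every interval $I$, we have $\sigma(I)\ge c\,s(|I|)/L$.

Item 1 fails with probability at most $1/16$, by Kolmogorov's inequality. Items 2 and 3 fail with probability $O(T^2e^{-L^2/2})=o(1)$.

For item 4, let $r=\lceil3L\rceil$. If $|I|\le8rB$, the bound $\sigma(I)\ge\sqrt{|I|}$ suffices. Otherwise $I$ contains $r$ disjoint groups of $2h$ consecutive whole epochs, where $h=\lfloor|I|/(4rB)\rfloor\ge|I|/(8rB)$.

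For each group, let $W$ be the sum of $Y_k$ over its last $h$ epochs minus the sum over its first $h$. This is $\rho$ times a combination of the increments $\xi_k$ inside the group, with coefficients $1,2,\dots,h,\dots,2,1$. The variables $W$ are therefore independent centered Gaussians with variance at least $2\rho^2h^3/3$. By Cauchy–Schwarz, $\sum_{k\in\text{group}}(y-Y_k)^2\ge W^2/(2h)$ for every $y$.

Except with probability $0.4^r\le T^{-2.7}$, some $|W|$ is at least half its standard deviation. In that case
$$\sigma(I)^2\ge|I|+B^2\rho^2h^2/12\ge|I|+c\,|I|^2/(BL^2).$$
A union bound over intervals shows that item 4 fails with probability $o(1)$. Hence $\Pr[G]\ge3/4$ for large $T$.

**Step 3: rounding a bad interval.** Fix $\delta\in(0,1/2]$. Call $I$ *bad* if $\|F_I(y)\|_\infty\le\delta|I|/\sqrt B$ for some $|y|\le1$. Suppose that $G$ holds and that $I=(a,b]$ is bad, with witness $y$.

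Let $\ell$ be the power of two with $\ell\le|I|<2\ell$. Round $a$ up and $b$ down to multiples of $\lceil\delta^2\ell\rceil$, and call the resulting interval $I'$. This removes at most two intervals, each of length less than $\delta^2\ell$. In particular, $|I'|\ge\ell/2$.

The first coordinate of $F_I(y)$ shows that $y$ is within $\delta/\sqrt B$ of the average of $Y_{k(t)}$ over $I$. Epoch indices within $I$ differ by at most $1+2\ell/B$. By item 2,
$$|y-Y_{k(t)}|\le\omega:=L\sqrt{1+\ell/B}\,\big/\sqrt B\qquad\text{for all }t\in I.$$

Let $J$ be a removed interval, with first round $t_0$. Its epoch counts satisfy $\sum_kn_k^2\le B|J|$. Given $Y$, the coordinates of $M_J$ therefore have standard deviation at most $\sqrt{B|J|}$. Those of $Z_J(Y_{k(t_0)})$ have standard deviation at most $\sqrt{|J|}+2\omega\sqrt{B|J|}$. Since $Z_J(y)=Z_J(Y_{k(t_0)})+(y-Y_{k(t_0)})M_J$, item 3 gives
$$\|Z_J(y)\|_\infty\le L\sqrt{|J|}\,\big(1+3\omega\sqrt B\big)\le4L^2\delta\,s(\ell).$$
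Also $\|Z_I(y)\|_\infty\le2\delta\,s(\ell)$, because $I$ is bad. Hence $\|Z_{I'}(y)\|_\infty\le10L^2\delta\,s(\ell)$. Using item 4 and $s(\ell)\le2s(|I'|)$, we obtain
$$\min_{y\in\mathbb R}\|Z_{I'}(y)\|_2\le CL^3\delta\,\sigma(I').\tag{7}$$

**Step 4: few rounds lie in bad intervals.** Fix a round $t$. There are at most $2L$ choices of $\ell$. For each of them, intervals containing $t$ produce at most $(5/\delta^2)^2$ different rounded intervals, because both rounded endpoints lie within $2\ell$ of $t$. By (6) and (7),
$$\Pr[G\text{ holds and }t\text{ lies in a bad interval}]\le50L\,\delta^{-4}(CL^3\delta)^5\le\tfrac18,$$
where we choose $\delta=c/L^{16}$ with $c$ small enough.

By Markov's inequality, with probability at least $3/4-1/4=1/2$, the event $G$ holds and at most $T/2$ rounds lie in bad intervals. In that case, in every segmentation, the segments that are not bad cover at least $T/2$ rounds. Then (5) gives
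$$\max_\Pi\mathrm{Val}(\Pi)\le-\frac{\delta T}{6L\sqrt B}=-\frac{\delta\,T^{3/4}}{6L}.$$
In all other cases this maximum is still at most $0$, by (5).

Finally, $\text{Seg-Reg}\ge\pi_{[T]}-\max_\Pi\mathrm{Val}(\Pi)$. Together with (4), this gives
$$\mathbb E[\text{Seg-Reg}+\mathrm{Reg}^y]\ge\delta\,T^{3/4}/(12L).$$
Some fixed realization of the games attains at least this average. ∎

### A.6 Proof of Proposition 7

**(a)** Use the coordinates of A.2. We build two sequences, labeled $+$ and $-$, that give identical feedback. Suppose they have been built up to the start of segment $I$, and let $\ell=\lceil|I|/2\rceil$.

Let $(x_t,y_t)$ be the plays in the first $\ell$ rounds of $I$ when the feedback in its first $\ell-1$ rounds is zero. Averaging over the four corners shows that some $(a,b)\in\{\pm1\}^2$ satisfies
$$\Sigma:=\sum_t(1-ax_t)(1-by_t)\ge\ell.$$
In the first $\ell$ rounds use the term $\pm ab(x-x_t)(y-y_t)/8$. In the last $\ell$ rounds use the term $(by-ax)/4$. If $|I|$ is odd, add the two terms in the middle round. All payoffs lie in $[-1,1]$.

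The first term vanishes whenever $x=x_t$ or $y=y_t$, so it affects neither player's feedback. The two sequences therefore produce the same plays and the same payoffs.

The sum of the first terms has partial derivatives bounded by $\ell/4$. Hence $(a,b)$ is a saddle point of the summed game in both sequences, and its value is $\pm\Sigma/8$. The two values of $\mathrm{Val}(\Pi)$ thus differ by at least $T/8$, and one of them is at least $T/16$ from the common payoff.

**(b)** In each segment $I$, let $\ell=\lfloor|I|/3\rfloor$ and draw $s$ uniformly and independently from $\{1,2,3\}$. Use each of the first $s$ matrices in the list
$$\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\-1&-1\end{pmatrix},\qquad\begin{pmatrix}1&1\\0&1\end{pmatrix}$$
for $\ell$ rounds, followed by zero matrices. Every partial sum of the list has value $0$, so $\mathrm{val}(A_I)=0$.

Let $a_1,a_2,a_3$ be the payoffs that the algorithm would collect in the three phases if $s=3$. They are independent of $s$, and $\pi_I=a_1+\dots+a_s$. Hence
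$$3\,\mathbb E|\pi_I|=\mathbb E\big[|a_1|+|a_1+a_2|+|a_1+a_2+a_3|\big]\ge\mathbb E\big[|a_1|+|a_3|\big].$$
Over $I$, the $y$-player's expected regret against the second column is
$$-\mathbb Ea_1+(\ell-\mathbb Ea_3)/3\ \ge\ \ell/3-3\,\mathbb E|\pi_I|.$$
Summing over segments and using $\ell\ge|I|/5$ proves the bound on average, and hence for some fixed sequence. ∎

## B Key Lemmas

### B.1 Proof of Lemma 8 (Leader)

Let $\phi(z)=\ln\sum_je^{z_j}$ and $\Phi_\beta(H)=\beta\phi(H/\beta)$. The settlements cut the active rounds into *stretches*, on each of which $H$ and $\beta$ are constant.

Consider a stretch of $\ell$ rounds with total gain vector $h$. Compute $q,y,D$ from $H,h,\beta$ as in line 1, and put $\beta'=\beta(1+D/\ln n)$. Direct calculation gives
$$-\ln\sum_j\sqrt{q_jy_j}=\tfrac12\phi\Big(\frac H\beta\Big)+\tfrac12\phi\Big(\frac{H+2h}\beta\Big)-\phi\Big(\frac{H+h}\beta\Big).\tag{8}$$

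**Regret.** By Hoeffding's lemma, each round increases the running value of $\Phi_\beta(H+2h)$ by
$$\beta\ln\sum_jy_{t,j}e^{2r_{t,j}/\beta}\le2\langle y_t,r_t\rangle+2/\beta.$$
Summing over the stretch and using (8), we get
$$\sum_t\langle y_t,r_t\rangle\ge\tfrac12\big(\Phi_\beta(H+2h)-\Phi_\beta(H)\big)-\frac\ell\beta\ge\Phi_\beta(H+h)+\beta D-\Phi_\beta(H)-\frac\ell{\beta_0}.$$
The derivative of $\Phi_\beta(z)$ in $\beta$ is the entropy of $\mathrm{sm}(z/\beta)$, which is at most $\ln n$. Therefore $\Phi_\beta(H+h)+\beta D\ge\Phi_{\beta'}(H+h)$, and the bounds telescope over the stretches. Since $\Phi_\beta(z)\ge\max_jz_j$, the regret is at most
$$\beta_0\ln n+T/\beta_0=2\sqrt{T\ln n}.$$

**Total size of the settlements.** We have $w^\top\nabla^2\phi\,w\le\|w\|_\infty^2$ for every $w$, so (8) gives $D\le\ell^2/(2\beta^2)$. Since $D\le1$, it follows that $D\le\sqrt D\le\ell/(\sqrt2\,\beta)$. Thus $\beta'-\beta\le\ell/(\sqrt2\ln n)$, and $\beta$ never exceeds $(1+\sqrt T)\beta_0$.

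On the other hand, $\ln(\beta'/\beta)\ge D/(1+\ln n)$. Hence
$$\sum_{\text{settlements}}D\le(1+\ln n)\ln(1+\sqrt T)\le S.\tag{9}$$

**Movement.** Take any state $(H,h,\beta)$ and let $p=\mathrm{sm}((H+h)/\beta)$. Since $p_j$ is proportional to $\sqrt{q_jy_j}$,
$$\mathrm{KL}(p\|q)+\mathrm{KL}(p\|y)=-2\ln\sum_j\sqrt{q_jy_j}.$$
If $D<1$, Pinsker's inequality gives $\|p-q\|_1^2+\|p-y\|_1^2\le4D$. Therefore
$$\|p-q\|_1\le2\sqrt D,\qquad\|y-q\|_1\le3\sqrt D.\tag{10}$$
Both inequalities are trivial if $D=1$.

Next consider the change of temperature. Fix a vector $z$ and a scalar $\tau>0$, and let $\bar z$ be the mean of $z$ under $\mathrm{sm}(\tau z)$. Then
$$\Big\|\frac{d}{d\tau}\mathrm{sm}(\tau z)\Big\|_1=\sum_j\mathrm{sm}(\tau z)_j\,|z_j-\bar z|\le2\big(\max_jz_j-\bar z\big)\le\frac{2\ln n}{\tau}.$$
The last step holds because $\tau(\max_jz_j-\bar z)\le\phi(\tau z)-\tau\bar z$, and the right side is an entropy. Integrating from $1/\beta'$ to $1/\beta$ shows that raising the temperature moves $p$ by at most $2\ln n\cdot\ln(\beta'/\beta)\le2D$.

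Combined with (10), this shows that a settlement moves the anchor by at most $4\sqrt D$. A settlement in segment $I$ has $D\ge\theta_I^2$, so its movement is at most $4D/\theta_I$. By (10) and line 2, every output in $I$ is within $3\theta_I$ of the current anchor.

Let $S_I$ be the sum of $D$ over the settlements in $I$. Then $\|y_t-q_I\|_1\le3\theta_I+4S_I/\theta_I$ for all $t\in I$. By (9) and the definition of $\theta_I$,
$$\sum_{I\text{ active}}|I|\Big(3\theta_I+\frac{4S_I}{\theta_I}\Big)\le3\sqrt S\,\Gamma_2+\frac{4\Gamma_2}{\sqrt S}\sum_IS_I\le7\sqrt S\,\Gamma_2.\qquad∎$$

### B.2 Proof of Lemma 9 (One-Sided Control)

**The follower.** We use two standard bounds (Cesa-Bianchi and Lugosi, 2006; Zinkevich, 2003).

- Hedge with step size $\eta$ has regret at most $\frac{\ln n}{\eta}+\frac\eta2\sum_t\|r_t\|_\infty^2$.
- Projected gradient ascent on $[0,1]$, with constant step size $\eta$ and gradients bounded by $2$, has regret at most $\frac1{2\eta}+2\eta T$ on every interval of at most $T$ rounds.

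With $\eta=1/(2\sqrt T)$, the second bound shows that, on any interval of its active rounds, the follower earns at most $2\sqrt T$ less than either copy of Hedge. Its overall regret is thus at most $\sqrt{2T\ln d}+2\sqrt T$. On a run of consecutive active segments, its regret against the best action of each segment totals at most $\sqrt{2\ln d}\,\Gamma_1+2\sqrt T$.

**Without exploration.** A player's regret is at most the sum of the regrets of its two routines. By Lemma 8, this sum is at most
$$2\sqrt{T\ln d}+\sqrt{2T\ln d}+2\sqrt T\le6\sqrt{T\ln d}.$$
If the $y$-player leads segment $I$, then
$$\min_x\sum_{t\in I}x^\top A_ty_t\le\min_xx^\top A_Iq_I+\sum_{t\in I}\|y_t-q_I\|_1\le\mathrm{val}(A_I)+\sum_{t\in I}\|y_t-q_I\|_1.$$
Sum this over the run, and apply the follower's bound and Lemma 8. This gives $\sum_I(\pi_I-\mathrm{val}(A_I))\le\mathcal E$. The case in which the $x$-player leads is symmetric.

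**With exploration.** The routines behave exactly as if $A_t$ were zero in the exploration rounds. The bounds above hold for every assignment of roles, so they apply to this modified sequence. Restoring one exploration round changes the total payoff by at most $1$. It also changes each comparator's payoff, and the value of the segment containing that round, by at most $1$. Each bound therefore grows by at most $2X$. ∎
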